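# The MINRES Rate, up to a Logarithm, for Nonlinear Indefinite Problems with an Unknown Common Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we consider the equation $\nabla f(x)=0$, where $\nabla f$ is $L$-Lipschitz and the Hessians of $f$ may be indefinite. We assume that a fixed matrix $J$, with $\|J\|\le1$, makes $J^T\nabla f$ strongly monotone with modulus $\mu$. The matrix $J$ is *not known*. This covers all nonsingular symmetric linear systems, and all smooth strongly convex–strongly concave problems in which the splitting into minimizing and maximizing variables is not given. We propose a randomized limited memory method that uses only gradients. With $\kappa=L/\mu$, it reduces the root mean square gradient norm by a factor $\varepsilon$ in $O(\kappa\log(2\kappa)\log(2/\varepsilon))$ evaluations, from any starting point and in any dimension. Up to the factor $\log(2\kappa)$, this is the optimal cost for a *single linear* indefinite system. We also extend the result, at an additional cost, to matrices $J(x)$ that are Lipschitz continuous in $x$.

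**Keywords:** Preconditioners, large indefinite systems, saddle point problems, acceleration, oracle complexity.

## 1 Introduction

This paper concerns the cost of computing a stationary point of a function whose Hessian is nonsingular but indefinite. A Newton–Krylov method turns this task into a sequence of symmetric indefinite linear systems. Fasano and Roma [3] build a preconditioner from the Krylov solve of one such system, and observe numerically that it still clusters the spectrum of the next one. Their experiment suggests a general question. If one preconditioner is adequate for all the Newton systems, must the nonlinear problem cost much more than one linear solve?

For positive definite Hessians the answer is classical: Nesterov's method [8] matches the $O(\sqrt\kappa\log(1/\varepsilon))$ bound of the Conjugate Gradient. For indefinite linear systems the corresponding bound is $O(\kappa\log(1/\varepsilon))$. It is attained by MINRES [9], and is optimal even among randomized methods [2, 11]. The extragradient method attains it for strongly convex–strongly concave functions [6, 14], but it must be told which variables to minimize and which to maximize. MINRES needs no such information.

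Recently Su, Zhang and Zhao [12] obtained dimension-free global bounds for first-order methods under uniform nondegeneracy alone, with no splitting and no continuity of the Hessian. In [13] they prove linear convergence of alternating descent and ascent steps. However, on quadratics a fixed two-step cycle has worst-case contraction factor at least $(\kappa^2-1)/(\kappa^2+1)$. We know of no earlier dimension-free bound below order $\kappa^2$ in this setting, even when $f$ is strongly convex–strongly concave with an unknown splitting. Treating $\|\nabla f\|^2$ as a generic Polyak–Łojasiewicz function does not help, since that class admits no acceleration [17].

We prove that the *mere existence* of a common preconditioner restores the MINRES rate, up to one logarithm. The preconditioner is never applied or estimated, and appears only in the proof. Our method is a momentum iteration on a smoothed squared residual. It uses $O(\log\kappa)$ moving averages to damp each oscillation in proportion to its frequency.

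Several ingredients come from elsewhere. The smoothed residual is a Moreau-type envelope, in the spirit of the regularized gap function [4]. Evaluating a gradient at a random point of a step, to estimate a function difference without bias, is taken from [1, 18]. Banks of exponential relaxations are a standard model of frequency-proportional damping in seismology [7]. Adding a small cross term to an energy is the usual device of hypocoercivity [16].

Section 2 gives the method and the main theorem, which is proved in Section 3. Section 4 treats examples, optimality and varying preconditioners, and Section 5 lists what remains open.

Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\|\cdot\|$ is the Euclidean or spectral norm. For a nonsingular symmetric $A$ we set $|A|=(A^2)^{1/2}$ and $\operatorname{sign}(A)=A|A|^{-1}$. Arithmetic is exact.

## 2 Our class of problems and our method

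Consider the equation

$$\nabla f(x)=0,\qquad x\in\mathbb R^n. \tag{2.1}$$

**Assumption 2.1** *The function $f:\mathbb R^n\to\mathbb R$ is differentiable and $\nabla f$ is $L$-Lipschitz. There exist $\mu>0$ and $J\in\mathbb R^{n\times n}$, with $\|J\|\le1$, such that*

$$\langle\nabla f(x)-\nabla f(x'),\,J(x-x')\rangle\ \ge\ \mu\|x-x'\|^2\qquad\text{for all }x,x'. \tag{2.2}$$

For $f\in C^2$, condition (2.2) says that the symmetric part of $J^T\nabla^2f(x)$ is at least $\mu I$ for every $x$. In this sense $J^T$ is a common preconditioner for all the Newton systems. The map $J^T\nabla f$ is strongly monotone and $J$ is nonsingular, so (2.1) has a unique solution $x^*$. Moreover, (2.2) implies

$$\|\nabla f(x)-\nabla f(x')\|\ \ge\ \mu\|x-x'\|\qquad\text{for all }x,x', \tag{2.3}$$

and in particular $\|x-x^*\|\le\|\nabla f(x)\|/\mu$.

The method receives only $L$, $\mu$, a point $x_0$ and a gradient oracle. We set $\kappa=L/\mu\ge1$ and

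$$\tau=\frac1{20},\qquad K=\lceil\log_2(160\kappa)\rceil,\qquad\rho_j=2^{-j},\qquad\gamma=\frac{\rho_K}{20K},$$

$$F(x)=\frac{\nabla f(x)}L,\qquad D(x,y)=\frac{F(x+\tau y)-F(x)}{\tau}.$$

**Table 2.1:** The multiscale momentum method.

| Step | Operation |
|---|---|
| Start | Set $x=x_0$ and $v=a_1=\dots=a_K=b_1=\dots=b_K=0$. Repeat Steps 0–4. |
| 0 | Multiply $v,b_1,\dots,b_K$ by $1-\gamma$. |
| 1 | Set $m=\frac1K\sum_ja_j$ and $d=\tau\left(2v-\frac1K\sum_jb_j\right)$. Draw $s,\xi$ independently and uniformly in $[0,1]$. |
| 2 | Compute $\hat x=x+sd$, $\ y=F(\hat x)-m$, $\ q=D(\hat x,y)$, $\ w=D(x+\xi sd,\,y)$. |
| 3 | Set $x^+=\hat x-\frac\tau2q$ and $v^+=v-s\tau w$. |
| 4 | Set $a_j^+=a_j+\rho_j(y-a_j)$ and $b_j^+=b_j+\rho_j(v^+-b_j)$, $j=1,\dots,K$. Continue from $(x^+,v^+,a^+,b^+)$. |

An iteration requires four gradients and $O(nK)$ further operations, and the method stores $2K+O(1)$ vectors. Let $x_t$ be the value of $x$ after $t$ iterations. We have the following result.

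**Theorem 2.1** *Consider the method in Table 2.1, started from any $x_0\in\mathbb R^n$.*

*a) If Assumption 2.1 holds, then for every $t\ge0$*

$$\mathbb E\|\nabla f(x_t)\|^2\ \le\ 3\exp\left(-\frac{t}{9600\,\kappa K}\right)\|\nabla f(x_0)\|^2. \tag{2.4}$$

*Hence, for $\varepsilon,p\in(0,1)$, the method attains $\|\nabla f(x_t)\|\le\varepsilon\|\nabla f(x_0)\|$ with probability at least $1-p$ after*

$$O\left(\kappa\log(2\kappa)\log\frac{2}{\varepsilon p}\right)$$

*gradient evaluations.*

*b) If $\nabla f$ is only assumed to be $L$-Lipschitz and to satisfy (2.3), then (2.4) holds with $60000\,\kappa^2$ in place of $9600\,\kappa K$.*

Item *a)* is the main result. Item *b)* shows that the same method retains global linear convergence, of the kind established in [12, 13], when no matrix $J$ exists.

## 3 On the rate of convergence

In this section we prove Theorem 2.1. Dividing $f$ by $L$, we may assume $L=1$, so that $F=\nabla f$ and $\mu=1/\kappa$. Sums over $j$ run from $1$ to $K$. Writing $\rho=\rho_K$, we have

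$$8\le K\le9\kappa,\qquad\frac1{320\kappa}<\rho\le\frac1{160\kappa},\qquad\gamma>\frac1{6400\,\kappa K}. \tag{3.1}$$

The function $\frac12\|F(x)-m\|^2$ need not be differentiable in $x$. We replace it by

$$P(x,m)=\max_yU(x,m,y),\qquad U(x,m,y)=\frac{f(x+\tau y)-f(x)}\tau-\langle m,y\rangle-\frac12\|y\|^2.$$

Observe that

$$\nabla_xU=D(x,y),\qquad\nabla_yU=F(x+\tau y)-m-y.$$

The map $D$ is $(2/\tau)$-Lipschitz in $x$ and $1$-Lipschitz in $y$. The *energy* of a state $(x,v,a,b)$, with $m=\frac1K\sum_ja_j$, is $W=P+S+T$, where

$$P=P(x,m),\qquad S=\frac1{2K}\sum_j\|a_j\|^2,\qquad T=\frac12\|v\|^2+\frac1{2K}\sum_j\|v-b_j\|^2.$$

**Lemma 3.1** *Let $F$ be $1$-Lipschitz. Then $U(x,m,\cdot)$ has a unique maximizer $y^*$, and for every $y$*

$$\tfrac{19}{40}\|y-y^*\|^2\ \le\ P-U(x,m,y)\ \le\ \tfrac{10}{19}\|\nabla_yU(x,m,y)\|^2. \tag{3.2}$$

*In addition,*

$$\tfrac{10}{21}\|F(x)-m\|^2\le P\le\tfrac{10}{19}\|F(x)-m\|^2,\qquad P\le\|y^*\|^2,\qquad\|F(x)\|^2\le4.1\,W. \tag{3.3}$$

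**Proof:** The map $y\mapsto F(x+\tau y)$ is $\tau$-Lipschitz. Thus $-U$ is $(1-\tau)$-strongly convex in $y$, with $(1+\tau)$-Lipschitz gradient. This gives (3.2). Since $U(x,m,0)=0$, it also gives $P\le\frac{1+\tau}2\|y^*\|^2$.

Next, $U$ differs from $\langle F(x)-m,y\rangle-\frac12\|y\|^2$ by at most $\frac\tau2\|y\|^2$. Maximizing over $y$ yields the first two bounds in (3.3). Finally, $\|m\|^2\le2S$, so the Cauchy–Schwarz inequality gives

$$\|F(x)\|^2\le\left(\sqrt{2.1P}+\sqrt{2S}\right)^2\le4.1\,(P+S).\qquad\square$$

The next two lemmas concern Steps 1–4. We fix the state $(x,v,a,b)$ obtained *after* Step 0, and take expectations over $s$ and $\xi$. The maximizer $y^*$ for this state is not random, and the vector $y$ of Step 2 depends on $s$ but not on $\xi$. We put $b_0=v$ and

$$e=\|y-y^*\|,\qquad r_j=y-a_j\quad(1\le j\le K),\qquad u_j=v^+-b_j\quad(0\le j\le K),$$

$$R_a=\sum_j\rho_j\|r_j\|^2,\qquad R_b=\sum_j\rho_j\|u_j\|^2.$$

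In particular $u_0=-s\tau w$. From $\|a_j\|^2\le2\|y\|^2+2\|r_j\|^2$, $\|y\|^2\le2\|y^*\|^2+2e^2$ and (3.3), we get

$$P+S\ \le\ 3\|y^*\|^2+2e^2+\frac{R_a}{K\rho}. \tag{3.4}$$

**Lemma 3.2** *If $F=\nabla f$ is $1$-Lipschitz, then*

$$\mathbb E\,W^+\ \le\ W-\mathbb E\left[\frac{\|q\|^2}{500}+\frac{e^2}3+\frac{\|u_0\|^2}{10}+\frac{R_a+R_b}{2K}\right]. \tag{3.5}$$

**Proof:** We first estimate $P^++S^+$. Let $\Delta=m^+-m=\frac1K\sum_j\rho_jr_j$. Since $\sum_j\rho_j\le1$, we have $\|\Delta\|^2\le R_a/K^2$. Using $m+y=F(\hat x)$,

$$\nabla_yU(x^+,m^+,y)=\big[F(x^++\tau y)-F(\hat x+\tau y)\big]+\tau q-\Delta,$$

whose norm is at most $\frac{3\tau}2\|q\|+\|\Delta\|$. Hence (3.2) and $K\ge8$ give

$$P^+\ \le\ U(x^+,m,y)-\langle\Delta,y\rangle+\frac9{1520}\|q\|^2+\frac{R_a}{4K}.$$

The point $x^+$ is a gradient step from $\hat x$ for $U(\cdot,m,y)$, with stepsize $\tau/2$. Therefore

$$U(x^+,m,y)\le U(\hat x,m,y)-\frac1{80}\|q\|^2.$$

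Expanding the squares in $S^+$ and using $\rho_j\le1/2$, we also have

$$S^+-S-\langle\Delta,y\rangle=-\frac1K\sum_j\rho_j\left(1-\frac{\rho_j}2\right)\|r_j\|^2\le-\frac{3R_a}{4K}.$$

Since $y$ does not depend on $\xi$, integration along the segment from $x$ to $\hat x$, followed by (3.2), yields

$$U(\hat x,m,y)=U(x,m,y)+\mathbb E_\xi\langle w,sd\rangle\ \le\ P-\tfrac{19}{40}e^2+\mathbb E_\xi\langle w,sd\rangle.$$

Combining the last four relations,

$$\mathbb E[P^++S^+]\ \le\ P+S+\mathbb E\left[\langle w,sd\rangle-\frac{\|q\|^2}{160}-\frac{19}{40}e^2-\frac{R_a}{2K}\right]. \tag{3.6}$$

We now turn to $T$. As a function of $v$, it has gradient $d/\tau$ and Hessian $2I$. Replacing $v$ by $v^+$ thus adds $-\langle w,sd\rangle+\|u_0\|^2$. Step 4 then replaces each difference $v^+-b_j=u_j$ by $(1-\rho_j)u_j$. Consequently

$$T^+\ \le\ T-\langle w,sd\rangle+\|u_0\|^2-\frac{3R_b}{4K}. \tag{3.7}$$

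The terms $\langle w,sd\rangle$ in (3.6) and (3.7) cancel, and it remains to bound $\mathbb E\|u_0\|^2$.

For $\sigma\in[0,1]$, let $y(\sigma),q(\sigma),e(\sigma)$ be the values of $y,q,e$ when $s=\sigma$. The vectors $w$ and $q(\xi s)$ are values of $D$ with the same first argument. Hence

$$\|w\|\le\|q(\xi s)\|+\|y(s)-y(\xi s)\|\le\|q(\xi s)\|+e(\xi s)+e(s).$$

For any continuous $\varphi\ge0$,

$$\mathbb E\big[s^2\varphi(\xi s)\big]=\int_0^1\frac{1-\sigma^2}2\,\varphi(\sigma)\,d\sigma\le\frac12\,\mathbb E\,\varphi(s).$$

It follows that

$$\mathbb E\|u_0\|^2=\tau^2\,\mathbb E\big[s^2\|w\|^2\big]\le\frac3{800}\,\mathbb E\|q\|^2+\frac9{800}\,\mathbb E\,e^2. \tag{3.8}$$

Add (3.6) and the expectation of (3.7). Write $\|u_0\|^2=1.1\|u_0\|^2-0.1\|u_0\|^2$ and apply (3.8) to the first term. Since $\frac1{160}-\frac{3.3}{800}>\frac1{500}$ and $\frac{19}{40}-\frac{9.9}{800}>\frac13$, we obtain (3.5). $\square$

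Lemma 3.2 shows that energy is lost whenever $y$ or $v$ differs from its moving averages. To show that this loss is large enough, we bring in the unknown matrix $J$ through the cross term

$$Q=\sum_j\langle b_{j-1}-b_j,\,Ja_j\rangle,\qquad b_0=v.$$

Since $\|b_{j-1}-b_j\|\le\|v-b_{j-1}\|+\|v-b_j\|$, for any matrix $J$ we have

$$|Q|\ \le\ \|J\|\sum_j\big(\|v-b_j\|^2+\|a_j\|^2\big)\ \le\ 2K\|J\|\,(S+T). \tag{3.9}$$

**Lemma 3.3** *If Assumption 2.1 holds, then*

$$\mathbb E\,Q^+\ \le\ Q-\tfrac32\rho\|y^*\|^2+\mathbb E\left[\|u_0\|^2+3R_a+2R_b+9\rho e^2\right]. \tag{3.10}$$

**Proof:** Recall that $\rho_0=1$. For $0\le j\le K$ we have

$$b_j^+-b_j=\rho_ju_j,\qquad b_j^+=v^+-(1-\rho_j)u_j.$$

Also $a_j^+-a_j=\rho_jr_j$. Therefore

$$Q^+-Q=\sum_j\langle\rho_{j-1}u_{j-1}-\rho_ju_j,\,Ja_j\rangle+\sum_j\rho_j\langle b_{j-1}^+-b_j^+,\,Jr_j\rangle.$$

Substitute $a_j=y-r_j$ and $\rho_{j-1}=2\rho_j$. The terms containing $Jy$ telescope, and we obtain

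$$Q^+-Q=\langle u_0,Jy\rangle-\rho\langle u_K,Jy\rangle+\sum_j\rho_j\big\langle(2-\rho_j)u_j-(3-2\rho_j)u_{j-1},\,Jr_j\big\rangle. \tag{3.11}$$

The last sum is at most

$$\sum_j\rho_j\left(\|u_j\|^2+2\|u_{j-1}\|^2+\tfrac{17}8\|r_j\|^2\right)=\|u_0\|^2+2R_b-\rho\|u_K\|^2+\tfrac{17}8R_a.$$

The second term on the right of (3.11) is at most

$$\rho\|u_K\|^2+\tfrac\rho4\|y\|^2\le\rho\|u_K\|^2+\tfrac\rho2\|y^*\|^2+\tfrac\rho2e^2.$$

For the first term, apply (2.2) to the two points defining $w$. This gives

$$\langle w,Jy\rangle\ge\|y\|^2/\kappa. \tag{3.12}$$

Since $\tau/\kappa\ge8\rho$ and $\|y\|^2\ge\frac12\|y^*\|^2-e^2$,

$$\mathbb E\langle u_0,Jy\rangle\le-8\rho\,\mathbb E\big[s\|y\|^2\big]\le-2\rho\|y^*\|^2+8\rho\,\mathbb E\,e^2.$$

The three estimates together yield (3.10). $\square$

We now define

$$\Psi=W+\frac Q{10K},\qquad\text{so that}\qquad\tfrac45W\le\Psi\le\tfrac65W \tag{3.13}$$

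by (3.9). A subscript $t$ refers to the state after $t$ complete iterations, and $\mathbb E_t$ is the expectation conditional on those iterations.

**Proposition 3.4** *If Assumption 2.1 holds, then*

$$\mathbb E_t\Psi_{t+1}\ \le\ \Psi_t-\tfrac45\gamma W_t. \tag{3.14}$$

**Proof:** Step 0 leaves $P$ and $S$ unchanged, multiplies $T$ by $(1-\gamma)^2$, and multiplies $Q$ by $1-\gamma$. By (3.9), the resulting change of $\Psi$ is at most

$$-\gamma T_t+\frac\gamma5(S_t+T_t).$$

By Lemmas 3.2 and 3.3, the expected change of $\Psi$ in Steps 1–4 is at most

$$-\frac{3\rho}{20K}\|y^*\|^2-\mathbb E\left[\frac{e^2}4+\frac{R_a}{5K}\right].$$

Since $\gamma=\rho/(20K)$, inequality (3.4) shows that this is at most $-\gamma(P_t+S_t)$. Adding the two contributions proves (3.14). $\square$

**Proof of Theorem 2.1:** Initially $S_0=T_0=Q_0=0$, so (3.3) gives $\Psi_0=W_0\le\frac{10}{19}\|F(x_0)\|^2$.

*a)* By (3.13) and (3.14), $\mathbb E\Psi_t\le(1-2\gamma/3)^t\Psi_0$. By (3.3) and (3.13),

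$$\mathbb E\|F(x_t)\|^2\le4.1\cdot\tfrac54\cdot\tfrac{10}{19}\,\exp(-2\gamma t/3)\,\|F(x_0)\|^2.$$

Together with (3.1), this is (2.4). The statement in probability follows from Markov's inequality.

*b)* Condition (2.3) gives

$$\|q\|^2\ge\kappa^{-2}\|y\|^2\ge\kappa^{-2}\left(\tfrac12\|y^*\|^2-e^2\right).$$

By Lemma 3.2, Steps 1–4 decrease $W$ in expectation by at least

$$\frac{\|y^*\|^2}{1000\kappa^2}+\mathbb E\left[\frac{e^2}4+\frac{R_a}{2K}\right].$$

Let $\eta=1/(60000\kappa^2)$. By (3.1) and (3.4), this quantity is at least $\eta(P_t+S_t)$. Step 0 decreases $W$ by at least $\gamma T_t\ge\eta T_t$. Hence $\mathbb EW_t\le(1-\eta)^tW_0$, and (3.3) completes the proof. $\square$

**Remark 3.1** The gain from $\kappa^2$ to $\kappa$ comes from (3.12), which uses the smallest curvature linearly, whereas the proof of item *b)* uses its square. Identity (3.11) shows that this gain is offset only by terms of the kind that the moving averages dissipate.

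**Remark 3.2** The method computes no inner products. Suppose that a positive definite preconditioner $M$ is available, for instance one from [3]. Applying the method to $f(M^{1/2}\,\cdot)$ then amounts to replacing $\nabla f$ by $M\nabla f$ in Table 2.1. Theorem 2.1 applies whenever the transformed function satisfies its hypotheses, with the constants $L,\mu$ of that function.

## 4 Applications and extensions

We first describe some families that satisfy Assumption 2.1. In none of them does the method need the matrices or subspaces involved.

**Proposition 4.1** *Let $\nabla f$ be Lipschitz continuous and let $0\le\theta<1$. Condition (2.2) holds in each of the following cases.*

*a) The function is $f(x)=\frac12x^TAx-c^Tx$, with $A$ symmetric and nonsingular. Here $\mu=1/\|A^{-1}\|$.*

*b) For some orthogonal splitting $\mathbb R^n=E_+\oplus E_-$, the function $f$ is $\mu$-strongly convex along $E_+$ and $\mu$-strongly concave along $E_-$.*

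*c) We have $f\in C^2$, and for some nonsingular symmetric $A$*

$$\big\|\,|A|^{-1/2}(\nabla^2f(x)-A)|A|^{-1/2}\big\|\le\theta\qquad\text{for all }x.$$

*Here one may take $\kappa=\frac{1+\theta}{1-\theta}\|A\|\,\|A^{-1}\|$.*

*d) We have $f\in C^2$, and some matrix $B$ satisfies $\|I-B\nabla^2f(x)\|\le\theta$ for all $x$. Here $\mu=(1-\theta)/\|B\|$.*

**Proof:** For *a)*, take $J=\operatorname{sign}(A)$.

For *b)*, take $J=\pm I$ on $E_\pm$. The function $f(x)-\frac\mu2\langle x,Jx\rangle$ is convex–concave. Its saddle operator $J\nabla f(x)-\mu x$ is therefore monotone [10], which is (2.2).

In the remaining cases it suffices to prove $\langle\nabla^2f(x)u,Ju\rangle\ge\mu\|u\|^2$ and integrate along segments.

For *c)*, take $J=\operatorname{sign}(A)$. Since $\||A|^{1/2}Ju\|=\||A|^{1/2}u\|$,

$$\langle\nabla^2f(x)u,Ju\rangle\ge(1-\theta)\,u^T|A|u.$$

Moreover $\|\nabla^2f(x)\|\le(1+\theta)\|A\|$.

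For *d)*, take $J=B^T/\|B\|$ and use $\langle B\nabla^2f(x)u,u\rangle\ge(1-\theta)\|u\|^2$. $\square$

In case *c)*, a single absolute value preconditioner $|A|^{-1}$ [5, 15] clusters the eigenvalues of all the Newton systems around $\pm1$. This is the ideal form of the reuse tested in [3]. The Hessians may differ from $A$ by as much as $\theta\|A\|$, which can be far larger than $\mu$.

**Remark 4.1** Theorem 2.1 *a)* is optimal up to the factor $\log(2\kappa)$. Indeed, by [11, Theorem 1], which recovers a result of [2], there are absolute constants $c,C>0$ with the following property. For $\kappa\ge C$ and $\varepsilon\le c$, consider any randomized algorithm that attains relative residual $\varepsilon$ with probability $2/3$ on all symmetric systems, of every dimension, with spectrum in $[-\kappa,-1]\cup[1,\kappa]$. Such an algorithm needs at least $c\,\kappa\log(1/\varepsilon)$ matrix–vector products. These systems belong to case *a)* above, where a function value, a gradient or a Hessian–vector product costs one matrix–vector product.

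**Remark 4.2** It is essential that the equations come from a gradient. For orthogonal $A$, the map $x\mapsto Ax-c$ satisfies the analogue of (2.2) with $J=A$ and $\kappa=1$. Nevertheless, for large $n$, halving the residual with probability $2/3$ requires $\lceil n/2\rceil$ evaluations in the worst case [2, Theorem 1.2].

We finally allow the preconditioner to change with $x$.

**Assumption 4.1** *We have $f\in C^2$ and $\|\nabla^2f(x)\|\le L$. There are $\mu,\beta>0$ and matrices $J(x)$ such that, for all $x,x',u$,*

$$\|J(x)\|\le1,\qquad\|J(x)-J(x')\|\le\beta\|x-x'\|,\qquad\langle\nabla^2f(x)u,J(x)u\rangle\ge\mu\|u\|^2.$$

Suppose that the singular values of all the Hessians lie in $[\mu,L]$. Then $J(x)=\operatorname{sign}(\nabla^2f(x))$ satisfies the first and third conditions. It thus suffices that the projector onto the negative eigenspace be Lipschitz continuous, even if the Hessian itself is not.

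**Theorem 4.2** *Suppose that Assumption 4.1 holds, and let $\Theta=\beta\|\nabla f(x_0)\|/\mu$ and $\varepsilon\in(0,1)$. A restarted version of Table 2.1, which knows $L,\mu,\beta$ but not $J(\cdot)$, finds a point with $\|\nabla f(x)\|\le\varepsilon\|\nabla f(x_0)\|$. Its expected number of gradient evaluations is*

$$O\Big(\kappa\log(2\kappa)\,\big[\log(2/\varepsilon)+\Theta\log(2\kappa)\big]\Big).$$

**Proof:** Normalize $L=1$, and define $Q$ and $\Psi$ using the matrix $J(x)$ at the current point. We first determine how (3.14) changes. For the state after Step 0, the definitions and (3.3) give

$$\|d\|\le2\tau\sqrt T\le0.1\sqrt W,\qquad\|q\|,\|w\|\le\|y\|\le1.55\sqrt W,\qquad\|x^+-x\|\le0.14\sqrt W.$$

Convexity gives $S^+\le S+\|y\|^2/(2K)$, and (3.7) gives $T^+\le T+\|d\|\|y\|+\tau^2\|y\|^2$. Hence $S^++T^+\le1.32\,W$.

Two errors arise in the proof of Proposition 3.4. First, integrating the Hessian between the two points defining $w$, we must replace (3.12) by

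$$\langle w,J(x)y\rangle\ge\|y\|^2/\kappa-\beta\,(\|d\|+\tau\|y\|)\,\|y\|^2.$$

This adds at most $0.001\,\beta W^{3/2}$ to the bound on $\Psi^+$. Second, we must replace $J(x)$ by $J(x^+)$ in $Q^+$. By (3.9), this adds at most

$$\tfrac15\beta\|x^+-x\|(S^++T^+)\le0.04\,\beta W^{3/2}.$$

Since Step 0 does not increase $W$, we conclude that

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\tfrac45\gamma W_t+\tfrac1{20}\beta W_t^{3/2}\le\left(1-\tfrac\gamma2\right)\Psi_t\qquad\text{whenever }\sqrt{W_t}\le\frac{4\gamma}\beta. \tag{4.1}$$

Now consider a run whose initial gradient has norm $\delta$, with $0<\delta\le2\gamma/\beta$. Then $\Psi_0\le\frac{10}{19}\delta^2$. Let $N$ be the first index with $\Psi_N>3\delta^2$. For $t<N$ we have $W_t<4\delta^2$, so (4.1) applies. Thus $\Psi_{\min\{t,N\}}$ is a nonnegative supermartingale, and

$$\Pr(N<\infty)\le\tfrac{10}{57},\qquad\mathbb E\big[\Psi_t\mathbf 1_{\{N\ge t\}}\big]\le(1-\gamma/2)^t\,\Psi_0.$$

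Take $t=\lceil8/\gamma\rceil$. Since $\|F(x_t)\|^2\le5.125\,\Psi_t$, Markov's inequality gives

$$\Pr\big(\|F(x_t)\|>\delta/2\big)\le\tfrac{10}{57}+10.8\exp(-4)<\tfrac12. \tag{4.2}$$

The restarted method is as follows. At a point with gradient $g\ne0$, set

$$\delta=\min\{\|g\|,\,2\gamma/\beta\},\qquad c=(1-\delta/\|g\|)\,g.$$

From this point, run $\lceil8/\gamma\rceil$ iterations on $f(x)-\langle c,x\rangle$. This function satisfies Assumption 4.1 and has initial gradient norm $\delta$. Accept the final point if $\|F(x)-c\|\le\delta/2$, and otherwise repeat the run. By (4.2), each acceptance takes at most two runs in expectation.

An accepted point satisfies $\|F(x)\|\le\|g\|-\delta/2$. Each acceptance therefore either decreases the gradient norm by $\gamma/\beta$ or halves it. The number of acceptances needed is at most

$$\frac{\beta\|F(x_0)\|}\gamma+\lceil\log_2(1/\varepsilon)\rceil\ \le\ 6400K\Theta+\lceil\log_2(1/\varepsilon)\rceil.$$

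Each run uses $O(\kappa K)$ gradients, which proves the bound. $\square$

## 5 Conclusions

We have shown that, under Assumption 2.1, a nonlinear indefinite problem has the worst-case complexity of one symmetric indefinite linear system, up to a factor $\log(2\kappa)$. In particular, for strongly convex–strongly concave problems with common modulus $\mu$, not knowing which variables minimize and which maximize costs at most that factor. The constants have not been optimized, and we report no numerical experiments.

Two questions remain open. We do not know whether the logarithm, or the randomization, can be removed. We also do not know whether a rate nearly linear in $\kappa$ is possible under the weaker condition (2.3) alone, for which we prove only the bound of order $\kappa^2$.
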